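# An optimal greedy heuristic for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best worst-case performance ratio of a deterministic greedy heuristic for the integer knapsack problem, where "greedy" is understood in the sense of priority algorithms. The ratio is 0.6448…, compared with 0.5913… for the total-value heuristic. It is attained by sorting the items once, and it cannot be improved by re-ranking them adaptively or by packing fewer units than fit. When at least $k$ units of every item fit, we give a rule whose guarantee exceeds those of the total-value and density-ordered heuristics for every $k$, and is within $3/k^4$ of the best possible in the same class.

*Keywords:* Heuristics; Combinatorial optimization; Knapsack; Worst-case analysis; Priority algorithm

## 1. Introduction

An instance of the integer (or unbounded) knapsack problem consists of a capacity and a list of items, each with a unit weight and a unit value. Any number of units of each item may be packed, and the aim is to maximize the value that fits. The problem is NP-hard but has a fully polynomial approximation scheme (see, e.g., [5]). Greedy heuristics remain of interest because they are so simple. They rank each item on its own data, pack as many units of the best item as fit, and repeat.

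Two ranking rules have received most of the attention. The density-ordered heuristic ranks by value per unit weight, and has worst-case performance ratio $1/2$ [2]. The total-value heuristic ranks by the combined value of all the units that fit, and has ratio 0.5913… (Kohli and Krishnamurti [6]; see also [9,11]). To our knowledge, this is the best published guarantee for a single rule. Running both heuristics and keeping the better solution gives $2/3$ [6,7], and Iyer [4] develops a heuristic that draws on both. Kohli, Krishnamurti and Mirchandani [8] present the two heuristics as one procedure with an interchangeable selection rule. They show that total value also has the better bound on average performance. We ask which selection rule is the best of all.

To make the question precise we use the priority algorithms of Borodin, Nielsen and Rackoff [1], a model that Ye and Borodin [12] have applied to the subset-sum problem. The closest optimality result we know concerns a different model. When items arrive online and may be removed, Gehnen, Güven and Stocker [3] show that keeping the item of highest total value is optimal among deterministic algorithms, again with ratio 0.5913…. When the algorithm chooses the order, total value turns out not to be optimal.

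An example shows why. Let the capacity be 1, and take four items with weights $1$, $\frac12+\varepsilon$, $\frac13+\varepsilon$, $\frac17+\varepsilon$ and values $1+\varepsilon$, $1$, $\frac12$, $\frac16$. The total-value heuristic packs the first item and stops, although the other three together are worth $5/3$. The second item has almost the same total value as the first, and it is a safer choice because it leaves room. If some other item fits in that room, the heuristic gains more value. If none does, then all items are heavy, which limits the optimum. An item should therefore get some credit for the capacity $x$ that it leaves. The density rule gives such credit, since density is total value divided by $1-x$, but it gives far too much. The right divisor is never below 0.9.

Our main result is that the best worst-case ratio of a deterministic priority algorithm is the root $\rho_1=0.6448\ldots$ of

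$$\frac{\rho}{2(1-\rho)}+\frac{2}{2+\rho}\left(\frac{\rho}{6}+\frac{6}{6+\rho}\left(\frac{\rho}{42}+\frac{42}{42+\rho}\left(\frac{\rho}{1806}+\cdots\right)\right)\right)=1 .$$

Thus no single deterministic rule matches the joint bound of $2/3$. We show that a random choice between the two classical rules does match it in expectation.

We obtain two further results. If all weights are at most $1/k$ of the capacity, ranking by a weighted harmonic mean of total value and density guarantees $(\sqrt{k^2+4k}-k)/2$. No deterministic priority algorithm improves on this by as much as $3/k^4$. We do not determine the exact optimum for $k\ge2$. Finally, using the optimal rule at the first step and total value afterwards improves the average performance bound of [8] at every value $p<1$ of its probability parameter.

Section 2 defines the heuristics and the constants. Section 3 proves the guarantee $\rho_1$, and Section 4 proves the matching upper bound. Section 5 treats small items, Section 6 treats average performance, and Section 7 lists open questions.

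## 2. Notation and heuristic description

The capacity is 1. Item $i$, $1\le i\le n$, has weight $0<w_i\le1/k$ and value $v_i>0$. Here $k$ is a positive integer, and $k=1$ is the unrestricted problem. The optimal value is $Z$. The performance ratio of a heuristic is its solution value divided by $Z$, and its worst-case ratio is the infimum over instances. For a weight $w$, let

$$N(w)=\lfloor 1/w\rfloor,\qquad R(w)=1-N(w)w$$

be the number of units that fit and the capacity they leave. Note that $R(w)<1/(N(w)+1)<w$.

Each function $m:[0,\frac12)\to(0,1]$ defines the following heuristic.

**Procedure INDEX($m$)**

1. Give item $i$ the *index* $v_i/g(w_i)$, where $g(w)=m(R(w))/N(w)$.
2. Sort the items by non-increasing index, breaking ties arbitrarily.
3. In this order, pack as many units of each item as still fit.

The index of an item is its total value $N(w_i)v_i$ divided by $m(R(w_i))$. The choice $m(x)=1-x$ gives the density-ordered heuristic. The choice $m\equiv1$ gives the first step of the total-value heuristic, which recomputes total values in the remaining capacity at each later step. We write $V_j$ for the value contributed by the $j$th item packed, with $V_j=0$ if there is no such item.

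A *priority algorithm* is more general. At each step it chooses a total order on all possible pairs (weight, value), and receives the highest-ranked item of the instance that it has not yet seen. It then decides once and for all how many units of this item to pack. Any feasible number is allowed, including zero. The orders and decisions may depend arbitrarily on $k$ and on the items received so far, but on no other information about the instance. Priority algorithms are deterministic unless stated otherwise. They include INDEX($m$) and the total-value heuristic.

As in [8], let

$$h_1=1,\qquad h_2=k+1,\qquad h_{j+1}=h_j(h_j+1)\quad(j\ge2).$$

For $k=1$ this is the sequence $1,2,6,42,1806,\ldots$. The identity

$$\frac1{h_j+1}=\frac1{h_j}-\frac1{h_{j+1}} \tag{1}$$

holds for $j\ge2$, and also for $j=1$ when $k=1$. For $0<\rho<1$ and $j\ge2$, put

$$D_j(\rho)=\sum_{i>j}\frac{\rho}{h_i}\prod_{l=j}^{i-1}\frac{h_l}{h_l+\rho}.$$

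Each term increases with $\rho$, because its logarithmic derivative exceeds $1-\sum_{l\ge2}1/h_l>0$. Hence the left side of

$$\frac{\rho}{(k+1)(1-\rho)}+D_2(\rho)=1 \tag{2}$$

increases continuously from 0 to $\infty$, and (2) has a unique root $\rho_k\in(0,1)$. Define

$$m_j=1-D_j(\rho_k)\quad(j\ge2),\qquad m_1=m_2,\qquad U_j=\sum_{i<j}\frac{m_i}{h_i}+\frac1{h_j}\quad(j\ge2).$$

**Lemma 1.** *Let $\rho=\rho_k$ and $j\ge2$. Then*

(a) $m_j=\rho U_j$;

(b) $0<1-m_j<\min\{1/h_{j+1},\ \rho/(h_{j+1}-1)\}$;

(c) *the sequence $m_2,m_3,\ldots$ increases to 1, and $k/(k+1)<\rho<(k+1)/(k+2)$.*

**Proof.** Write $D_j=D_j(\rho)$. The definition gives $(1+\rho/h_j)D_j=\rho/h_{j+1}+D_{j+1}$. Therefore

$$m_{j+1}-m_j=\rho\left(\frac1{h_{j+1}}-\frac{D_j}{h_j}\right)=\rho\,(U_{j+1}-U_j). \tag{3}$$

Equation (2) says that $m_2=\rho\,(m_2+1/(k+1))=\rho U_2$, and (a) follows by induction.

Since $h_{i+1}>h_{j+1}h_i$ for $i>j$, comparison with a geometric series gives

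$$D_j<\frac{\rho h_j}{h_j+\rho}\cdot\frac1{h_{j+1}-1}.$$

The first factor is less than $\rho$. It is also less than $h_j/(h_j+1)<1-1/h_{j+1}$. This proves (b).

By (b) and (3), $m_j$ increases to 1. Finally, $\rho/(1-\rho)=(k+1)m_2$ lies strictly between $k$ and $k+1$. □

For $k=1$, the left side of (2) equals $0.9996\ldots$ at $\rho=0.6448$ and $1.00005\ldots$ at $\rho=0.6449$. Thus $\rho_1=0.6448\ldots$, and

$$m_2\approx0.9080,\qquad m_3\approx0.9858,\qquad m_4\approx0.9996 .$$

The proofs in the next section use only $m_2>0.907$ and $m_3>0.985$.

## 3. Adjusted-value greedy heuristic

A *packing* is a finite multiset $\mathcal W$ of weights with sum at most 1. Given $m$, let $G(\mathcal W)=\sum_{w\in\mathcal W}g(w)$. This is the most that the packing can be worth if no index exceeds 1. Lemma 2, which holds for every $k$, reduces the analysis of INDEX($m$) to a bound on $G$.

**Lemma 2.** *Let $\rho>0$, and suppose that for every $x\in[0,1/(k+1))$:*

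(i) $m(x)\ge1-x/2$;

(ii) *$\rho\,G(\mathcal W)\le m(x)$ for every packing $\mathcal W$ whose weights lie in $(x,1/k]$.*

*Then INDEX($m$) satisfies $V_1+V_2\ge\rho Z$ on every instance with weights at most $1/k$.*

**Proof.** Scale the values so that the highest index is 1. Let $x$ be the capacity left by the first item, so that $V_1=m(x)$. Let $z\le 1$ be the highest index among items of weight at most $x$, with $z=0$ if there are none.

By (i), $g(w)\ge(1-R(w))/N(w)=w$. The second item packed, if there is one, therefore has density at least $z$. It fills more than half of the capacity $x$, since otherwise another unit would fit. Hence $V_2\ge zx/2$.

Split an optimal packing into the weights $\mathcal B$ that exceed $x$ and the remaining weights $\mathcal S$. Then

$$Z\le G(\mathcal B)+zG(\mathcal S)=(1-z)G(\mathcal B)+zG(\mathcal B\cup\mathcal S).$$

Apply (ii) at $x$ to the first term and at 0 to the second. Using (i), we obtain

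$$\rho Z\le(1-z)m(x)+z=m(x)+z(1-m(x))\le V_1+V_2 .\qquad\square$$

For the rest of this section, $k=1$. The *adjusted-value heuristic* is INDEX($m$) with $m(0)=1$ and, for $x>0$,

$$m(x)=m_j,\quad\text{where } j\ge2 \text{ is the smallest integer with } x\ge\frac1{h_j+2}. \tag{4}$$

Thus total value is divided by $m_2$ if the item leaves at least $1/4$ of the knapsack, by $m_3$ if it leaves between $1/8$ and $1/4$, by $m_4$ if it leaves between $1/44$ and $1/8$, and so on.

Lemmas 3 and 4 verify condition (ii). As in the harmonic weighting arguments of [6,10], we remove weights close to $1/2,1/3,1/7,\ldots$ one at a time. We repeatedly use the following consequence of $g(w)\le1/N(w)<(1+1/N(w))w$. If $t$ is a positive integer and all weights of $\mathcal W$ are at most $1/t$, then

$$G(\mathcal W)\le\left(1+\frac1t\right)\sum_{w\in\mathcal W}w. \tag{5}$$

Say that a weight $w$ has *level* $i\ge1$ if

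$$\frac1{h_i+1}<w\le\frac1{h_i}-\frac1{h_i(h_i+2)} .$$

The first two levels are $(\frac12,\frac23]$ and $(\frac13,\frac38]$. A weight of level $i$ has $N(w)=h_i$ and $1/(h_i+2)\le R(w)<1/(h_i+1)$. Hence $g(w)=m_i/h_i$.

**Lemma 3.** *Let $i\ge2$, $h=h_i$ and $H=h(h+2)$. If a packing $\mathcal Q$ has total weight less than $1/h$ and contains no weight of level $i$, then*

$$G(\mathcal Q)\le\frac1h+\frac1H+\frac1{H^2}.$$

**Proof.** Assume that $\mathcal Q$ is nonempty, and let $w$ be its largest weight.

*Case 1: $w>1/(h+1)$.* Since $w$ does not have level $i$, it exceeds $1/h-1/H$. The other weights sum to less than $1/H$. The bound follows from $g(w)\le1/h$ and (5).

*Case 2: $1/(h+2)<w\le1/(h+1)$.* The other weights sum to less than $2/H$, and $H/2$ is an integer. If $h\ge6$, then (5) gives

$$G(\mathcal Q)\le\frac1{h+1}+\frac2H+\frac4{H^2}=\frac1h+\frac1H-\frac1{(h+1)H}+\frac4{H^2}.$$

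This suffices because $H\ge3(h+1)$.

If $h=2$, the other weights sum to less than $1/4$. They contribute at most $\frac14+\frac{21}{20}\cdot\frac1{20}$ if one of them exceeds $1/5$, and at most $\frac65\cdot\frac14$ otherwise. So $G(\mathcal Q)\le\frac13+0.3025<\frac{41}{64}$, which is the required bound.

*Case 3: $w\le1/(h+2)$.* By (5), $G(\mathcal Q)\le(1+1/(h+2))/h=1/h+1/H$. □

**Lemma 4.** *Let $j\ge2$. If every weight of a packing $\mathcal W$ exceeds $1/(h_j+2)$, then $G(\mathcal W)\le U_j$.*

**Proof.** Let $i$ be the first of the levels $1,\ldots,j-1$ that is absent from $\mathcal W$, and let $i=j$ if all are present. Remove one weight of each level below $i$, and call the rest $\mathcal Q$. Then

$$G(\mathcal W)=\sum_{l<i}\frac{m_l}{h_l}+G(\mathcal Q).$$

If $i\ge2$, then (1) shows that $\mathcal Q$ has total weight less than $1/h_i$. By Lemma 1, $U_2<U_3<\cdots$.

*Case 1: $i=j$.* Since $2/(h_j+2)\ge1/h_j$, the packing $\mathcal Q$ contains at most one weight. Thus $G(\mathcal Q)\le1/h_j$ and $G(\mathcal W)\le U_j$.

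*Case 2: $3\le i<j$.* We show that $G(\mathcal W)\le U_{i+1}$. With $h$ and $H$ as in Lemma 3, it is enough to have

$$\frac1h+\frac1H+\frac1{H^2}\le\frac{m_i}h+\frac1{h(h+1)}.$$

This rearranges to

$$(1-m_i)\,h_{i+1}\le\frac{h^2+h-1}{(h+2)^2}.$$

For $i=3$, the left side is below $0.015\cdot42=0.63$ and the right side is $41/64$. For $i\ge4$, the left side is below 0.7 by Lemma 1(b), and the right side exceeds $1-3/(h+2)>0.9$.

*Case 3: $i=2$ and $j\ge4$.* By Lemma 3,

$$G(\mathcal Q)\le\frac{41}{64}<0.641<\frac{m_2}2+\frac{m_3}6+\frac1{42}.$$

Hence $G(\mathcal W)<U_4$.

*Case 4: $i=2$ and $j=3$.* The weights of $\mathcal Q$ exceed $1/8$ and sum to less than $1/2$, so there are at most three.

- If there are three, then in decreasing order they are less than $1/4$, $3/16$ and $1/6$. So $G(\mathcal Q)\le\frac14+\frac15+\frac16=\frac{37}{60}$.
- If there are two, the larger is less than $3/8$ and does not have level 2, so it is at most $1/3$. The smaller is less than $1/4$. So $G(\mathcal Q)\le\frac7{12}$.
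- If there is at most one, $G(\mathcal Q)\le\frac12$.

In each case $G(\mathcal Q)<0.62<m_2/2+1/6$, and so $G(\mathcal W)<U_3$.

*Case 5: $i=1$.* Note that $U_2=m_2+\frac12>1.4$ and $U_3=\frac32m_2+\frac16>\frac32$. If some weight exceeds $3/4$, then (5) gives $G(\mathcal W)\le1+\frac5{16}<U_2$. If some weight $w$ lies in $(\frac23,\frac34]$, then $g(w)=m_2$, and (5) gives $G(\mathcal W)\le m_2+\frac49<U_2$.

Otherwise all weights are at most $1/2$. Then $G(\mathcal W)\le\frac32<U_3$, which settles $j\ge3$. If $j=2$, there are at most three weights, and at most two of them exceed $1/3$. Hence $G(\mathcal W)\le\frac43<U_2$. □

**Theorem 5.** *On every instance, the adjusted-value heuristic satisfies $V_1+V_2\ge\rho_1Z$.*

**Proof.** We check the conditions of Lemma 2. Condition (i) requires $1-m_j\le1/(2(h_j+2))$. For $j=2$ this holds because $1-m_2<0.093$. For $j\ge3$ it follows from Lemma 1(b) and $h_j\ge6$.

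For $x>0$, take $j$ as in (4). If all weights of $\mathcal W$ exceed $x$, then Lemmas 4 and 1(a) give $\rho_1G(\mathcal W)\le\rho_1U_j=m(x)$. Every packing satisfies the hypothesis of Lemma 4 for some $j$, and $m_j<1=m(0)$. So (ii) also holds at $x=0$. □

Three divisors are enough in practice: 0.908 for $x\ge1/4$, 0.986 for $1/8\le x<1/4$, and 1 otherwise. These differ from (4) by factors in $[0.9998,1.0005]$. Using them amounts to running the exact heuristic on values divided by those factors, so the performance ratio still exceeds 0.644.

## 4. Upper bound for priority algorithms

We now show that no priority algorithm does better. Following the standard adversary method [1], we fix a finite family of items. We then choose an instance from the family after seeing the algorithm's first decision. The family is shown in Table 1. The weights of the items $B_j$ are those of the tight examples in [6,8]. Slowly increasing values, which we give to the items $A_l$, are also used by the online adversary in [3].

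**Table 1.** Items available to the adversary, for integers $J\ge3$ and $L\ge2$

| Item | Unit weight | Unit value | Units that fit |
|---|---|---|---|
| $A_l$, $1\le l\le L$ | $1/(k+1)+l\varepsilon$ | $lm_1/(kL)$ | $k$ |
| $A'_l$, $1\le l\le L$ | $1/(k+1)-kl\varepsilon$ | $1/h_2$ | $h_2$ |
| $B_j$, $2\le j<J$ | $1/(h_j+1)+\varepsilon$ | $m_j/h_j$ | $h_j$ |
| $F_j$, $2\le j\le J$ | $1/h_j-(kL+j-2)\varepsilon$ | $1/h_j$ | $h_j$ |

Here $F_2$ and $A'_L$ are the same item, and $\varepsilon>0$ is sufficiently small in terms of $k$, $J$ and $L$.

**Theorem 6.** *For every $k\ge1$, every deterministic priority algorithm has worst-case ratio at most $\rho_k$ on instances with weights at most $1/k$. In particular, for $k=1$ the adjusted-value heuristic is optimal in this class, and its worst-case ratio is exactly $\rho_1$.*

**Proof.** Write $\rho=\rho_k$. For $2\le i\le J$, let

$$I_i=\{A_L,B_2,\ldots,B_{i-1},F_i\}.$$

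By (1), $k$ units of $A_L$ and one unit of each other member of $I_i$ weigh exactly 1. Their value is $U_i=m_i/\rho$. Every member of $I_i$ weighs at least $1/h_i-O(\varepsilon)$.

Let $X$ be the item of Table 1 that the algorithm's first order ranks highest. On every instance drawn from the table that contains $X$, the algorithm receives $X$ first and packs the same number $t$ of units.

*Case 1: $X=A_l$.* If $t<k$, the instance $\{X\}$ gives ratio at most $(k-1)/k<\rho$. So let $t=k$. The remaining capacity is $1/(k+1)-kl\varepsilon$.

If $l=1$, the instance $\{A_1,A_L\}$ gives ratio at most $1/L$. If $l\ge2$, take the instance $\{A_l,A_{l-1},A'_{l-1}\}$. The algorithm can pack nothing more, whereas $k$ units of $A_{l-1}$ fit together with one unit of $A'_{l-1}$. With $y=(l-1)m_1/L\le m_1$, the ratio is at most

$$\frac{y+m_1/L}{y+1/(k+1)}\le\frac{m_1}{U_2}+\frac{k+1}L=\rho+\frac{k+1}L .$$

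*Case 2: $X$ is any other item.* For some $j\in\{2,\ldots,J\}$, exactly $h_j$ units of $X$ fit, and each is worth at most $1/h_j$. If $t/h_j\le1-1/h_2$, the instance $\{X\}$ gives ratio at most $k/(k+1)<\rho$.

Otherwise, let $i$ be the largest integer in $\{2,\ldots,j\}$ with $t/h_j>1-1/h_i$. Since $h_i$ divides $h_j$, we have $t\ge h_j-h_j/h_i+1$. The remaining capacity is therefore less than

$$1-\frac t{h_j+1}\le\frac1{h_i}\cdot\frac{h_j}{h_j+1}.$$

For small $\varepsilon$, no member of $I_i$ fits in it.

*Case 2(a): $i<j$.* On the instance $I_i\cup\{X\}$, the algorithm obtains at most $t/h_j\le1-1/h_{i+1}<m_i$, by the choice of $i$ and Lemma 1(b). The ratio is less than $\rho$.

*Case 2(b): $i=j$ and $X=B_j$.* Here $t=h_j$. On $I_j\cup\{X\}$ the algorithm obtains $m_j$, and the ratio is at most $\rho$.

*Case 2(c): $i=j$ and $X$ is one of the items $A'_l$ or $F_j$.* Again $t=h_j$, but now the remaining capacity is $O(\varepsilon)$. On $I_J\cup\{X\}$ the algorithm obtains 1, and the ratio is at most $\rho/m_J$.

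Letting $J$ and $L$ tend to infinity proves the bound. The last assertion follows from Theorem 5. □

The restriction to deterministic algorithms is necessary. The next theorem sharpens the joint bound of [6,7], replacing the better of the two solution values by a weighted average. Let $Z_d$ and $Z_t$ be the values found by the density-ordered and total-value heuristics.

**Theorem 7.** *On every instance, $Z\le Z_d+Z_t/2$. Hence running the density-ordered heuristic with probability $2/3$, and the total-value heuristic otherwise, gives expected ratio at least $2/3>\rho_1$.*

**Proof.** Scale the highest density to 1, so that $Z\le1$. Let $x<1/2$ be the capacity left after the first step of the density-ordered heuristic. Let $z$ be the highest density of an item that fits in $x$, with $z=0$ if none does. As in Lemma 2, $Z_d\ge1-x+zx/2$. Let $T=\max_iN(w_i)v_i$, so that $1-x\le T\le Z_t$. We show that $Z\le Z_d+T/2$.

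This is immediate if $T\ge2x$. Otherwise $x>1/3$ and $T<1$, and an optimal solution has at most two units heavier than $x$. If it has two, the lighter weighs at most $1/2$ and is worth at most $T/2$. All other units together weigh less than $1-x$, so $Z\le1-x+T/2$.

If it has at most one, let $u\le T$ be the value of that unit, or 0 if there is none. Then $Z\le u+z(1-u)\le T+z(1-T)$. It remains to check that

$$T/2+z(1-T)\le1-x+zx/2 .$$

This holds at $z=0$ because $T/2<x<1-x$, and at $z=1$ because $T>x$. By linearity it holds for all $z\in[0,1]$. □

## 5. Blended greedy heuristic

Let $k$ be arbitrary. The worst-case ratios of the density-ordered and total-value heuristics are then $k/(k+1)$ and $1/\sum_{i\ge1}(1/h_i)$, respectively (see [6] and [8, Section 5]). A linear function $m$ improves on both. Let

$$\sigma_k=\frac{\sqrt{k^2+4k}-k}2$$

be the positive root of $\sigma+\sigma^2/k=1$. The *blended heuristic* is INDEX($m$) with $m(x)=1-(1-\sigma_k)x$. For this choice,

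$$g(w)=\frac{\sigma_k}{N(w)}+(1-\sigma_k)w .$$

The index of an item is thus a weighted harmonic mean of its total value and its density.

**Lemma 8.** *Let $0\le x\le1/(k+1)$. Every packing $\mathcal W$ with weights in $(x,1/k]$ satisfies*

$$\sum_{w\in\mathcal W}\frac1{N(w)}\le\frac{k+1-x}k .$$

**Proof.** At most $k$ weights have $N(w)=k$. If there are at most $k+1$ weights, the sum is therefore at most $1+1/(k+1)$. This is the value of the right side at $x=1/(k+1)$.

Suppose there are at least $k+2$ weights, and let $b$ be the largest value of $N(w)$. Then $1/b>x$. For $k\le N\le b$, the inequality $(N-k)(N-b)\le0$ is equivalent to

$$\frac1N\le\frac1{kb}\left(\frac{(k+1)(b+1)}{N+1}-1\right).$$

Sum this over $\mathcal W$ and use $\sum_w1/(N(w)+1)<1$. We obtain

$$\sum_{w\in\mathcal W}\frac1{N(w)}\le\frac{(k+1)(b+1)-(k+2)}{kb}=\frac{k+1-1/b}k<\frac{k+1-x}{k} .\qquad\square$$

**Theorem 9.** *On instances with weights at most $1/k$, the blended heuristic has performance ratio at least $\sigma_k$. For every $k\ge1$,*

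$$\max\left\{\frac k{k+1},\ \frac1{\sum_{i\ge1}1/h_i}\right\}<\sigma_k\le\rho_k<\sigma_k+\frac3{k(k+1)^2(k+2)} .$$

**Proof.** Write $\sigma=\sigma_k$ and $f(y)=y+y^2/k$. Since $f(k/(k+1))<1$, we have $\sigma>k/(k+1)\ge1/2$. Thus condition (i) of Lemma 2 holds. For a packing with weights in $(x,1/k]$, Lemma 8 gives

$$G(\mathcal W)\le\sigma\,\frac{k+1-x}k+1-\sigma=1+\frac{\sigma(1-x)}k .$$

Hence $\sigma G(\mathcal W)\le\sigma+(1-\sigma)(1-x)=m(x)$, which is condition (ii). This proves the guarantee, and Theorem 6 then implies $\sigma\le\rho_k$.

In particular, $\sigma<(k+1)/(k+2)$. As $(k+1)^2\le k(k+3)$,

$$\frac1\sigma=1+\frac\sigma k<1+\frac{k+3}{(k+1)(k+2)}=\frac1{h_1}+\frac1{h_2}+\frac1{h_3}.$$

This gives the comparison with the total-value heuristic.

For the last inequality, put $\rho=\rho_k$, $\delta=(k+1)(1-m_2)$ and $q=k+1-\delta$. By (2), $\rho=q/(q+1)$. The first term of $D_2$, together with Lemma 1, gives

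$$\frac k{k+2}<\frac{(k+1)\rho}{k+1+\rho}<(k+2)\delta<1 .$$

Since $f'\ge1$ on $[0,1]$ and $q>k$,

$$\rho-\sigma\le f(\rho)-1=\frac{q^2-kq-k}{k(q+1)^2}=\frac{1-(k+2)\delta+\delta^2}{k(q+1)^2}<\frac3{k(k+1)^2(k+2)} .\qquad\square$$

Table 2 compares the bounds. Its last column is the guarantee $(k+1)/(k+2)$ obtained in [7] by running both classical heuristics.

**Table 2.** Worst-case bounds, truncated to four decimals

| $k$ | Density-ordered | Total-value | Blended, $\sigma_k$ | Upper bound, $\rho_k$ | Two runs |
|---|---|---|---|---|---|
| 1 | 0.5000 | 0.5913 | 0.6180 | 0.6448 (attained) | 0.6666 |
| 2 | 0.6666 | 0.7026 | 0.7320 | 0.7396 | 0.7500 |
| 3 | 0.7500 | 0.7678 | 0.7912 | 0.7942 | 0.8000 |
| 5 | 0.8333 | 0.8396 | 0.8541 | 0.8548 | 0.8571 |

## 6. Average performance

We return to $k=1$ and adopt the model of [8]. A step is *greedy-optimal* if the units it packs belong to some optimal solution for the capacity available at that step. Consider a random instance with $n\ge2$ items. Say that a heuristic has *parameter* $p$ if, for each $j$, step $j$ is greedy-optimal with probability at least $p$, given that it takes place and that all earlier steps were greedy-optimal.

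Let

$$\kappa=\sum_{i\ge2}\frac1{h_i}=0.6910\ldots,\qquad K_s=\frac{3^{s+1}-1}2,\qquad a_s=\frac{K_s}{K_s+\kappa}.$$

Theorem 6 of [8] states that the total-value heuristic has ratio at least $a_s$ whenever its first $s$ steps are greedy-optimal. Theorem 7 of [8] deduces that, with parameter $p$, its expected ratio is at least

$$\Phi(a)=(1-p)\sum_{s=0}^{n-2}a_sp^s+p^{n-1}.$$

The *hybrid heuristic* selects its first item by the adjusted-value index and all later items by total value. Put $b_0=\rho_1$ and $b_s=m_2K_s/(m_2K_s+\kappa)$ for $s\ge1$.

**Theorem 10.** *The hybrid heuristic has worst-case ratio $\rho_1$. If it has parameter $p$ on a random instance with $n\ge2$ items, then its expected ratio is at least $\Phi(b)$, and*

$$\Phi(b)\ge\Phi(a)+0.029\,(1-p).$$

**Proof.** The hybrid and adjusted-value heuristics have the same first step. At the second step the hybrid gains at least as much. Theorems 5 and 6 therefore give the worst-case ratio.

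Suppose that the first $s\ge1$ steps are greedy-optimal, and let $Z_h$ be the hybrid's solution value. Since $m_2\le m\le1$, no item has total value above $V_1/m_2$ at the first step. Multiply the value of the first selected item by any $\mu>1/m_2$. The hybrid's selections now form a run of the total-value heuristic.

Some optimal solution of the original instance contains the largest feasible number of units of this item. That solution remains optimal, so both $Z$ and $Z_h$ increase by $(\mu-1)V_1$. The later subproblems are unchanged, because the item no longer fits. Thus the first $s$ steps remain greedy-optimal, and Theorem 6 of [8] gives

$$Z-Z_h\le\frac\kappa{K_s}\bigl(Z_h+(\mu-1)V_1\bigr)\le\frac{\kappa\mu}{K_s}Z_h .$$

Letting $\mu$ decrease to $1/m_2$ yields $Z_h/Z\ge b_s$.

Let $S$ be the number of greedy-optimal steps before the first step that is not, with $S=\infty$ if all steps are greedy-optimal. Then $\Pr[S\ge s]\ge p^s$, and the solution is optimal if $S\ge n-1$. Since $b_0<b_1<\cdots<1$, summation by parts bounds the expected ratio below by $\Phi(b)$.

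Finally, $b_0-a_0>0.053$. For $s\ge1$,

$$0<a_s-b_s<\frac{\kappa(1-m_2)}{m_2(K_s+\kappa)}<0.071\cdot\frac2{3^{s+1}} .$$

These differences sum to less than $0.024$, which proves the last claim. □

As in [8], this compares two bounds at the same value of $p$. On a particular distribution, the two heuristics may have different parameters.

## 7. Conclusion

The best deterministic priority algorithm for the unrestricted integer knapsack problem has worst-case ratio $\rho_1=0.6448\ldots$, and a single sort attains it. Three questions remain.

First, for $k\ge2$ we know only that the best ratio lies in $[\sigma_k,\rho_k]$. Lemma 2 holds for every $k$, but the case analysis of Lemma 4 is specific to $k=1$.

Second, Theorem 7 shows that a randomized priority algorithm can reach $2/3$ in expectation. We do not know the best randomized ratio.

Finally, a priority algorithm fixes the number of units of an item when it first meets that item. A heuristic that packs one unit at a time, and may return to an earlier item, is not covered by Theorem 6. It would be of interest to know how much this freedom is worth.
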